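# Communication Splits in DC Microgrids with Nested Nonlinear Control: Bistability and the Usable Voltage Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested nonlinear controllers for DC microgrids let the average voltage float, so that nearly the whole admissible band is available for proportional current sharing. This paper asks what that freedom costs when link failures split the communication graph into *islands* while the power network, with ZI loads, stays connected. Under nested control, the steady state is unique for all ratings, gains and electrical parameters if and only if every two islands are separated by a single bus. Otherwise, some choice of these parameters gives two locally exponentially stable steady states.

We then consider *arbitrary* controllers that keep the converter voltages in a band of width $2\Delta$, use only their own island's measurements, and share constant-current loads exactly up to a common positive voltage spread. Suppose that the steady state must remain unique for islands of all sizes. Then an island whose smallest unit holds the fraction $p_{\min}<1$ of its rating can guarantee exact sharing only up to the spread $\Delta/(1-p_{\min})$, which tends to half the band for large islands. The obstruction persists under sufficiently small sharing tolerances. A modified nested controller attains the bound, and its voltages and currents converge globally for every split and all positive gains.

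**Highlights**

- An exact topological criterion for parameter-independent uniqueness under nested control.
- A sharp, controller-independent limit on the voltage spread compatible with exact sharing and scalable uniqueness.
- A six-converter example that becomes bistable after one link failure.

**Keywords:** DC microgrids; nested nonlinear control; communication failures; bistability; voltage containment; current sharing.

## 1. Introduction

The distributed generators (DGs) of a DC microgrid should share the load in proportion to their ratings while keeping their voltages within limits. Because the lines are resistive, sharing dictates the voltage *differences* between the DGs. The controller is free to choose only the common voltage level. With connected communication, one group of DGs makes this choice. After a split, several groups make it independently and interact through the power lines. This paper studies which choices remain consistent with a unique operating point.

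### 1.1 Literature Review and Research Gap

Many secondary controllers fix an average of the voltages. Tucci et al. (2018) use the arithmetic mean. Cucuzzella et al. (2019) weight it by the ratings, as a design choice, and simulate a link failure that isolates one DG. A fixed average does not bound individual voltages, so Abdolmaleki and Bergna-Diaz (2023) replaced it with a saturated inner loop nested in a consensus-based outer loop. Skaga et al. (2025) study global exponential stability of this scheme under fast communication and a sufficiently large permanent leakage. Skaga et al. (2026) relax the time-scale requirements for a modified scheme. Both analyses assume connected communication, and the link failures simulated in the former preserve connectivity.

Splits have been studied for other controllers. Rosero et al. (2019) analyze electrical and communication partitions in consensus-based microgrids, and Shahid et al. (2018) detect communication islands and adapt the control. Closest to our setting, Chen et al. (2026) prove a determinant identity for an economic dispatch controller with mean voltage regulation. It covers disconnected communication and gives a necessary condition for local stability of a given equilibrium.

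We are not aware of a result that identifies which splits can create several operating points, or that determines whether a different controller could exclude them at no cost.

### 1.2 Contribution

This paper answers both questions.

1. Theorem 1 identifies exactly the splits under which the nested controller has a unique steady state for all parameters. Every other split is bistable for suitable ratings, gains and electrical parameters.
2. Theorem 2 treats arbitrary controllers with voltage containment and exact sharing. Uniqueness beside arbitrarily large islands *forces* regulation of the rating-weighted mean voltage, except possibly at countably many load levels. It also limits the usable spread to $\Delta/(1-p_{\min})$. Beyond this limit, even a small sharing tolerance leaves networks with two steady states, so no global stability certificate can cover all splits.
3. Theorem 3 attains the limit, with global convergence and without time-scale separation.

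Theorem 1 is analogous to the theorem of Nielsen and Willson (1980) that multiple equilibria of a transistor circuit require a two-transistor feedback structure. The question behind Theorem 2 is modeled on the CAP theorem of distributed computing (Gilbert and Lynch, 2002). Neither result is used in the proofs. Theorem 3 relies on the known passive coupling of primal-dual dynamics to a physical network (Stegink et al., 2017; Abdolmaleki and Bergna-Diaz, 2022), and serves to show sharpness.

Section 2 states the model, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

## 2. System Modeling and Control Framework

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of a set $S$, and $\operatorname{osc}w=\max_iw_i-\min_iw_i$ for the *spread* of $w$. A bar marks an equilibrium value and a tilde a deviation from it. All quantities are expressed in fixed base units.

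### 2.1 Dynamical Model of Microgrids

We use the model of Skaga et al. (2025):

$$
\begin{aligned}
L^{\mathcal G}\dot I&=u-\beta^{\mathcal G}V-RI,\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V-R^{\mathcal E}I^{\mathcal E},\\
C\dot V&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I-GV-I^{\rm cte}.
\end{aligned}\tag{1}
$$

Here $u$ and $I$ are the DG voltages and currents, $I^{\mathcal E}$ the line currents, and $V$ the bus voltages. The inductance, resistance and capacitance matrices are positive diagonal. The diagonal matrix $G$ of load conductances and the load currents $I^{\rm cte}$ are nonnegative. The matrix $\beta^{\mathcal E}$ is the line incidence matrix. Row $i$ of $\beta^{\mathcal G}$ is $\beta_i^\top$, where $\beta_i$ is the unit vector of the bus of DG $i$. A bus may host any number of DGs.

We put $V_{[i]}=\beta_i^\top V$ and $\mathcal Y=\beta^{\mathcal E\top}(R^{\mathcal E})^{-1}\beta^{\mathcal E}$. DG $i$ has rating $r_i>0$, and $\Lambda=\operatorname{diag}(1/r_i)$. *Containment* means $u_i\in[V_{\min},V_{\max}]=[V^*-\Delta,V^*+\Delta]$.

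### 2.2 Nested Control Framework

With $\mathcal L$ the communication Laplacian, the nested controller is

$$
\begin{aligned}
u_i&=\omega(v_i)=V^*+\Delta\tanh(v_i/\Delta),\\
\tau_i\dot v_i&=-\gamma_i(v_i)+K_i(\lambda_i-I_i/r_i),\\
\tau_p\dot\lambda&=\Lambda I-\lambda-\mathcal L\zeta-k\mathcal L\lambda,\\
\tau_d\dot\zeta&=\mathcal L\lambda .
\end{aligned}\tag{2}
$$

The gains are positive, and $\tau=\operatorname{diag}(\tau_i)$, $\tau_p$ and $\tau_d$ are positive diagonal. The leakage $\gamma_i(v)=(\rho(v)+B_i)v$ has a permanent part $B_i\ge0$, whose reference we set to zero, and an anti-windup part

$$
\rho(v)=\alpha\Big(1+\tfrac12\big[\tanh(b(v-v_{\rm pos}))-\tanh(b(v+v_{\rm pos}))\big]\Big),
$$

with $\alpha,b,v_{\rm pos}>0$. The function $\rho$ is positive, even and nondecreasing on $[0,\infty)$. Hence $\gamma_i$ is an odd bijection of $\mathbb R$ with $\gamma_i'>0$.

**Assumption 1** *(Networks).* The power network is connected and contains at least one DG. The communication graph is undirected, with positive weights, and may be disconnected. Its components are called *islands*.

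A *steady state* is the part $(u,I,I^{\mathcal E},V)$ of an equilibrium. The sum of the entries of $\tau_d\zeta$ over each island is conserved, and stability refers to a level set of these sums.

## 3. Steady State and Stability Assessment under Communication Splits

### 3.1 Equilibrium Analysis

For constant $u$, the network (1) has one equilibrium. There $I=Yu+d$, where $d$ is constant, $Y$ is symmetric, and

$$
u^\top Yu=\min_V\Big[\sum_i\frac{(u_i-V_{[i]})^2}{R_i}+V^\top(\mathcal Y+G)V\Big].\tag{3}
$$

Thus $Y$ is positive semidefinite and $\ker Y\subseteq\operatorname{span}\mathbf 1$.

At an equilibrium of (2), $\lambda$ takes one value $\lambda_{\mathcal C}$ on each island $\mathcal C$. Put

$$
z_i=\lambda_{\mathcal C}-I_i/r_i,\qquad y_i=1/R_i,\qquad \varphi_i(z)=\omega\big(\gamma_i^{-1}(K_iz)\big).
$$

Each $\varphi_i$ is smooth and bounded, with $\varphi_i'>0$. The range of $\mathcal L$ consists of the vectors with zero sum on each island. The equilibrium conditions of the DGs and controllers therefore reduce to $u_i=\varphi_i(z_i)$ and

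$$
z_i+\frac{y_i}{r_i}\big(\varphi_i(z_i)-V_{[i]}\big)=\lambda_{\mathcal C}\quad(i\in\mathcal C),\qquad \sum_{i\in\mathcal C}z_i=0.\tag{4}
$$

**Lemma 1** *(Reduction to the Bus Voltages).* Under Assumption 1, system (1)–(2) has an equilibrium. Equations (4) determine $z$, $\lambda$ and $I$ as smooth functions of $V$ and of the conductances $y_i\ge0$. The steady states correspond to the zeros of

$$
F(V)=(\mathcal Y+G)V+I^{\rm cte}-\beta^{\mathcal G\top}I(V).
$$

With $\theta_i=(1+y_i\varphi_i'/r_i)^{-1}$, $q_i=y_i\theta_i/r_i$ and $\Theta_{\mathcal C}=\sum_{i\in\mathcal C}\theta_i$,

$$
F'=\mathcal Y+G+\sum_ir_iq_i\beta_i\beta_i^\top+\sum_{\mathcal C}\frac1{\Theta_{\mathcal C}}\Big(\sum_{i\in\mathcal C}r_i(1-\theta_i)\beta_i\Big)\Big(\sum_{i\in\mathcal C}q_i\beta_i\Big)^{\!\top}.\tag{5}
$$

*Proof.* For $u$ in the voltage box, compute $I=Yu+d$, let $\lambda_{\mathcal C}$ be the island mean of $I_i/r_i$, and map $u$ to $(\varphi_i(z_i))_i$. Brouwer's theorem gives a fixed point, and hence an equilibrium.

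The left side of the first equation in (4) is a bijection in $z_i$ with derivative at least one. After solving for $z_i$, the island sum is a bijection in $\lambda_{\mathcal C}$ with positive derivative. This gives unique, smooth solvability. Differentiation yields

$$
\Theta_{\mathcal C}\,d\lambda_{\mathcal C}=-\sum_{i\in\mathcal C}q_i\,dV_{[i]},\qquad dI_i=r_i(1-\theta_i)\,d\lambda_{\mathcal C}-r_iq_i\,dV_{[i]},\tag{6}
$$

which proves (5). The equation $F=0$ is the current balance at the buses. ∎

### 3.2 Time-Scale Separation

We use the following standard fact (Kokotović et al., 1986, Ch. 2). Consider $\dot\xi_1=A_{11}\xi_1+A_{12}\xi_2$ and $\epsilon\dot\xi_2=A_{21}\xi_1+A_{22}\xi_2$, with blocks continuous in $\epsilon$ and $A_{22}$ invertible at $\epsilon=0$. As $\epsilon\to0$, the slow eigenvalues tend to those of $A_{11}-A_{12}A_{22}^{-1}A_{21}$. The others, multiplied by $\epsilon$, tend to those of $A_{22}$.

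**Lemma 2** *(Stability of the Full-Order Model).* Suppose that $F(\bar V)=0$ and $-F'(\bar V)$ is Hurwitz. If the bus capacitances are equal and sufficiently large, and the inductances are then taken sufficiently small, the corresponding equilibrium of (1)–(2) is locally exponentially stable.

*Proof.* Linearize. The inductor currents have a Hurwitz diagonal block, so they can be eliminated for small inductances. Next freeze $V$, and put $H=\operatorname{diag}(y_i\omega'(\bar v_i)/r_i)$, $\Gamma=\operatorname{diag}(\gamma_i'(\bar v_i))$ and $K=\operatorname{diag}(K_i)$. Then $\Lambda\tilde I=H\tilde v$. Along the linearized controller, the function

$$
\tfrac12\big(\tilde v^\top\tau K^{-1}H\tilde v+\tilde\lambda^\top\tau_p\tilde\lambda+\tilde\zeta^\top\tau_d\tilde\zeta\big)
$$

has derivative

$$
-\tilde v^\top K^{-1}H\Gamma\tilde v-\|\tilde\lambda-H\tilde v\|^2-k\tilde\lambda^\top\mathcal L\tilde\lambda .
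$$

This vanishes identically only if $\tilde v=\tilde\lambda=\mathcal L\tilde\zeta=0$, and the conserved sums then give $\tilde\zeta=0$. Hence the controller block is Hurwitz. The remaining slow system is $C\dot{\tilde V}=-F'(\bar V)\tilde V$, which is Hurwitz by assumption. ∎

### 3.3 Uniqueness Analysis

Two islands *cross* if the buses can be partitioned into two connected zones, each containing a DG of both islands. Equivalently, the islands are joined by two vertex-disjoint paths in the power network, where a path may be a single bus. Indeed, two such paths extend to a spanning tree, which can be cut between them. By Menger's theorem, two islands fail to cross exactly when one bus *separates* them, that is, lies on every path between them.

**Theorem 1** *(Crossing Criterion).* Let Assumption 1 hold. Fix both graphs, the DG locations, the band, the leakages, the controller time constants and $k$.

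1. If no two islands cross, then (1)–(2) has exactly one steady state for all ratings, gains $K_i$ and electrical parameters.
2. If two islands cross, there are positive ratings, gains $K_i$ and electrical parameters for which it has at least two locally exponentially stable steady states.

*Proof of 1.* Take two steady states. Let $e$ be the difference of their bus voltages and $\mu_{\mathcal C}$ the difference of their values of $\lambda_{\mathcal C}$. Subtracting (4) gives (6) with $\varphi_i'$ replaced by a positive secant slope. Thus the current differences $\tilde I_i$ satisfy

$$
\Theta_{\mathcal C}\mu_{\mathcal C}=-\sum_{i\in\mathcal C}q_ie_{[i]},\qquad r_i(1-\theta_i)\mu_{\mathcal C}=\tilde I_i+r_iq_ie_{[i]},\tag{7}
$$

with $q_i>0$ and $0<\theta_i<1$. By Lemma 1, it suffices to exclude $e\ne0$.

Call a connected component of $\{e>0\}$ or of $\{e<0\}$ a *domain*. Sum the second equation of (7) over the DGs in a positive domain. By current balance, $\sum\tilde I_i\ge0$, strictly unless the domain is the whole network. In the latter case $\sum r_iq_ie_{[i]}>0$. So the domain contains a DG of an island with $\mu_{\mathcal C}>0$. By the first equation of (7), this island also has a DG in a negative domain.

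The same holds with signs reversed. Iterating produces a closed sequence

$$
D_1,\mathcal C_1,D_2,\mathcal C_2,\dots,D_m,\mathcal C_m,D_1,\qquad m\ge2,
$$

of distinct domains and distinct islands, where each island has DGs in both neighboring domains.

Choose a spanning tree of the power network that contains a spanning tree of every $D_j$. Delete the edge by which the tree path from $D_1$ to $D_2$ leaves $D_1$. This gives two connected zones. Each $D_j$ lies within one zone, and $D_1,D_2$ lie in different zones. The closed sequence changes zone at least twice, through two distinct islands. These islands cross, a contradiction.

*Proof of 2.* Let the zones be $X$ and $X'$. Number the DGs so that $1,2$ belong to the first island and $3,4$ to the second, with $1,4$ in $X$ and $2,3$ in $X'$.

*A limiting network.* Set $y_i=0$ for all other DGs, remove the lines between the zones, and give the remaining lines conductance $t$. With no load, $V^*\mathbf 1$ is a zero of $F$, with $z=0$. Let $n$ be the number of DGs and fix $a>6n$. Choose

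$$
r_1=r_3=a,\quad r_2=r_4=1,\qquad q_1=q_3=1,\quad q_2=q_4=a,\qquad\theta_1=\dots=\theta_4=\tfrac12 .
$$

These values are obtained at $z=0$ by taking $R_ir_i=K_i/\gamma_i'(0)=1/(2q_i)$.

Let $J$ be the $2\times2$ matrix of block sums of $F'(V^*\mathbf 1)$ over the zones. Since $1\le\Theta_{\mathcal C}\le n$, formula (5) gives

$$
0<J_{11},J_{22}\le3a<\frac{a^2}{2n}\le J_{12},J_{21},
$$

so $\det J<0$. As $t\to\infty$, two eigenvalues of $F'(V^*\mathbf 1)$ tend to those of $\operatorname{diag}(|X|,|X'|)^{-1}J$, and the real parts of the others tend to $+\infty$. Fix $t$ so large that this matrix is nonsingular and has a negative eigenvalue.

For small positive $G$ and $I^{\rm cte}$, a zero $V^\circ$ with these properties persists. By Sard's theorem, we may choose $I^{\rm cte}$ so that $F'$ is nonsingular at every zero.

*Two stable zeros.* Reverse the signs of the coordinates in $X'$, and let $f$ be the vector field $-F$ in the new coordinates. By (5), $f'$ is everywhere irreducible with nonnegative off-diagonal entries. Such a field has an order-preserving flow, and a solution starting where $f\ge0$ (respectively $f\le0$) is nondecreasing (respectively nonincreasing); see Smith (1995, Ch. 3). By Perron–Frobenius, the spectral abscissa of $f'$ is an eigenvalue with a positive eigenvector. All solutions are bounded in forward time, because $F$ differs by a bounded term from the positive definite linear map $\mathcal Y+G+\sum_iy_i\beta_i\beta_i^\top$.

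Move slightly upward from $V^\circ$ along its Perron vector. There $f>0$ entrywise, so the solution increases to a zero $V^+$ strictly above its initial point. Suppose the spectral abscissa at $V^+$ were positive. A point slightly below $V^+$ along its Perron vector would then have $f<0$ and lie above that initial point. It would bound the solution for all time, contradicting convergence to $V^+$. The abscissa is nonzero by nonsingularity, so $f'(V^+)$ is Hurwitz. Moving downward from $V^\circ$ gives a second such zero $V^-\ne V^+$.

*The full network.* Restore the omitted DGs and lines with small positive conductances. Both zeros persist with Hurwitz Jacobians, and Lemma 2 applies. ∎

**Remark 1** *(Scope).* Part 1 includes saturated operation, connected communication, and the isolation of one DG from an otherwise connected communication graph. It asserts uniqueness and makes no claim about stability.

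### 3.4 Limits for Arbitrary Controllers

We now replace (2) by any controller, static or dynamic, which may even be centralized within its island.

**Assumption 2** *(Admissible Controllers).* The controller of an island may depend on the ratings and resistances $R_i$ of its DGs, and may measure their currents and terminal voltages. It has no other information about the network. A *rest pair* is a pair $(u,I)$ such that the controller has an equilibrium with output $u$ under the constant measurements $I$ and $u-RI$. Every rest pair satisfies containment.

The closed-loop steady states are exactly the steady states of (1) that restrict to a rest pair on each island. No continuity of the controller is assumed.

Suppose that one island alone feeds a network with $G=0$ and total load $x\sum_ir_i$, where $0<x<1$ is the *loading*. Exact sharing, $I=xr$, determines $u$ up to a constant. Call any such vector $w$ the *required profile*.

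**Definition 1** *(Reach).* An island has *reach $\sigma$ at tolerance $\eta$* if every such network with $\operatorname{osc}w\le\sigma$ has a steady state with $|I_i/r_i-x|\le\eta$ for all $i$.

For an island of $n\ge2$ DGs, put

$$
r_\Sigma=\sum_ir_i,\qquad p=\frac r{r_\Sigma},\qquad p_{\min}=\min_ip_i,\qquad\sigma^*=\frac{\Delta}{1-p_{\min}} .
$$

At tolerance zero, containment alone limits the reach to $2\Delta$. The nested controller approaches this value.

**Proposition 1** *(Reach of the Nested Controller).* With uniform gain $K$ and leakage $\gamma$, controller (2) has every reach $\sigma<2\Delta$ at tolerance $nz^\circ/p_{\min}$, where $z^\circ=\gamma\big(\Delta\operatorname{artanh}\frac{\sigma}{2\Delta}\big)/K$. This tolerance tends to zero as $K\to\infty$.

*Proof.* Shift $w$ so that $|w_i-V^*|\le\sigma/2$, and take the steady state. Suppose $\lambda_{\mathcal C}\ge x$; the other case is symmetric. Let $S=\{i:u_i<w_i\}$. Then $z_i\le z^\circ$ on $S$, and $z_i\ge-z^\circ$ outside $S$.

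The differences $u-w$ and $I-xr$ solve the unloaded resistive network. Its nodes of negative potential can only receive current from the other nodes, so $\sum_S(I_i-xr_i)\le0$. Hence $\sum_Sr_iz_i\ge0$, which gives $z_i\ge-z^\circ/p_{\min}$ for all $i$. Since $\sum_iz_i=0$, we get $\operatorname{osc}z\le nz^\circ/p_{\min}$. Finally, total current balance gives $I_i/r_i-x=p^\top z-z_i$. ∎

In the rest of this subsection, $\mathsf A$ is an island of $n\ge2$ DGs, and $\mathsf B_N$ is an island of $N$ copies of DG 1 of $\mathsf A$. Each has its own admissible controller. The symbols $p$, $r_\Sigma$ and $\sigma^*$ refer to $\mathsf A$. The pair is *ambiguous* if some radial network with nonnegative constant-current loads, fed by these two islands, has two steady states with different currents.

Put $\varrho=\max_iR_ir_i$ and $D=2(4\Delta+\varrho)$. A rest pair of either island *realizes $(w,x)$ within $\eta$* if

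$$
\sum_iI_i=x\sum_ir_i,\qquad|I_i/r_i-x|\le\eta,\qquad\operatorname{osc}(u-w)\le D\eta/x.\tag{8}
$$

An island with reach $\sigma\le3\Delta$ at tolerance $\eta$ realizes every $(w,x)$ with $\operatorname{osc}w\le\sigma$ and $0<x<1$. To see this, connect its DGs to one load bus through resistances $R_i^f>0$ defined by

$$
(R_i+R_i^f)\,r_ix=a_i:=w_i-\min_jw_j+\Delta+\varrho\le D/2 .
$$

The required profile is $w$, and every steady state has $u_i=V_{\rm load}+a_iI_i/(r_ix)$. This gives (8).

The next lemma shows that the weighted mean voltage cannot rise steeply with the loading without creating ambiguity. For $0<\ell\le1/4$, fix $c=c(\ell)>0$ such that

$$
c\le\frac\ell2,\qquad3\Delta c\le\frac14,\qquad2\varrho c+\frac{2Dc^2}\ell\le\frac12,\qquad16c(\Delta+\varrho)\le\ell.\tag{9}
$$

**Lemma 3** *(Two-Hub Construction).* Let $0<\sigma'\le\Delta$, and suppose that

$$
0<\varepsilon\le c\kappa,\qquad N\ge\max\{3/p_{\min},\,2\Delta/\kappa\},\qquad0\le\eta\le c\varepsilon/N^2 .
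$$

Let $\mathsf B_N$ have reach $\sigma'$ at tolerance $\eta$. For $m=0,\dots,M$, with $M\ge1$, let rest pairs $(u^m,I^m)$ of $\mathsf A$ realize $(w^m,x_0+m\varepsilon)$ within $\eta$, with all loadings in $[\ell,1)$. Suppose that, up to a constant vector,

$$
w^m-w^{m-1}=h_m\mathbf 1_{S_m},\qquad0<h_m\le\sigma',
$$

where $S_m$ is a nonempty proper subset of $\mathsf A$. If $p^\top(u^M-u^0)\ge4M\kappa$, then the pair is ambiguous.

*Proof.* Containment gives $\kappa\le\Delta/2$. We select one step of each island and build a network that supports both ends of these steps.

*The step of $\mathsf A$.* Choose $m$ with $p^\top(u^m-u^{m-1})\ge4\kappa$. Put $S=S_m$, $h=h_m$ and $P=\sum_{i\in S}p_i$. By (8), the voltage increments $\delta_i$ and current increments $J_i$ of this step satisfy

$$
\delta_i\ge h(\mathbf 1_S(i)-P)+4\kappa-\frac{2D\eta}\ell,\qquad\Big|\frac{J_i}{r_i}-\varepsilon\Big|\le2\eta,\qquad\sum_{\mathsf A}J_i=\varepsilon r_\Sigma.\tag{10}
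$$

*The step of $\mathsf B_N$.* Put $\nu=\lfloor NP\rfloor-1$ and $P'=\nu/N$, so that $1/N\le P-P'\le2/N$. Put also

$$
\varepsilon'=\frac{\varepsilon}{Np_1}\in[\varepsilon/N,\varepsilon],\qquad T=\lceil2\Delta/\kappa\rceil\le3\Delta/\kappa .
$$

Start from the zero profile at loading $1/2$. In each of $T$ steps, raise $\nu$ lowest entries of the profile by $h$ and reduce the loading by $\varepsilon'$. Raising the lowest entries keeps the spread at most $h\le\sigma'$. The loading stays at least $1/4$, because $T\varepsilon'\le3\Delta c\le1/4$. Hence $\mathsf B_N$ realizes all these pairs within $\eta$.

By containment, its mean voltage rises by at most $2\Delta$ in total. In some step it therefore rises by at most $\kappa$. If $S'$ is the set raised in that step, then

$$
\delta_i\le h(\mathbf 1_{S'}(i)-P')+\kappa+\frac{2D\eta}\ell,\qquad\Big|\frac{J_i}{r_1}+\varepsilon'\Big|\le2\eta,\qquad\sum_{\mathsf B_N}J_i=-\varepsilon r_\Sigma.\tag{11}
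$$

*The lines.* Since $2\eta\le\varepsilon'/2$, we have $J_i>0$ on $\mathsf A$, $J_i<0$ on $\mathsf B_N$, and $|J_i|\le2r_i\varepsilon$ throughout. The terminal voltages change by $e_i=\delta_i-R_iJ_i$. By (9) and the bound on $N$,

$$
|R_iJ_i|+2D\eta/\ell\le\kappa/2,\qquad h(P-P')\le\kappa.\tag{12}
$$

Give each DG its own bus. Connect the buses of $S\cup S'$ to a hub labeled $+$, and all the others to a hub labeled $-$. Assign to the hubs the voltage increments

$$
e_+=h(1-P)+3\kappa,\qquad e_-=-hP+3\kappa .
$$

Write $e_\pm$ for the increment at the hub of DG $i$. By (10)–(12), $e_i-e_\pm\ge\kappa/2$ on $\mathsf A$ and $e_i-e_\pm\le-\kappa/2$ on $\mathsf B_N$. Thus the line from DG $i$ to its hub can be given the conductance

$$
g_i=\frac{J_i}{e_i-e_\pm}\in(0,4cr_i].
$$

The total current increment entering the hub $+$ is

$$
J_+=\sum_{S\cup S'}J_i\ \ge\ \varepsilon r_\Sigma(P-P')-2\eta(r_\Sigma+Nr_1)\ \ge\ \frac\varepsilon N(r_\Sigma-4cr_1)>0 .
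$$

Join the hubs by a line of conductance $J_+/h$. Since $e_+-e_-=h$ and $\sum_iJ_i=0$, the increments satisfy Ohm's and Kirchhoff's laws with unchanged loads.

*The loads.* At the start of the two selected steps, $\ell/2\le I_i/r_i\le2$. Place both hubs at the voltage $V_{\min}-2\varrho$. The line from DG $i$ then carries a current between $0$ and $8cr_i(\Delta+\varrho)\le\ell r_i/2\le I_i$, and the line between the hubs carries none. Current balance therefore defines a nonnegative load at every bus. With these loads, both the starting and the final rest pairs form steady states. ∎

**Theorem 2** *(Usable Voltage Band).* Let Assumption 2 hold and fix $0<\sigma'\le\Delta$.

1. There is a constant $C_1$, depending only on $\Delta$, $\sigma'$ and the ratings and resistances of $\mathsf A$, with the following property. Let
$$
0<g\le\Delta,\qquad N\ge C_1/g,\qquad0\le\eta\le g/(C_1N^2).
$$
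If $\mathsf A$ has reach $\sigma^*+g$ and $\mathsf B_N$ has reach $\sigma'$, both at tolerance $\eta$, then the pair is ambiguous.
2. Let $\mathsf A$ have reach $\sigma>0$ at tolerance zero. Suppose that, for arbitrarily large $N$, some $\mathsf B_N$ with reach $\sigma'$ at tolerance zero forms an unambiguous pair with $\mathsf A$. Then $\sigma\le\sigma^*$. Moreover, for all but countably many $x\in(0,1)$, the weighted mean $p^\top u$ is the same for all rest pairs $(u,xr)$ of $\mathsf A$ with $\operatorname{osc}u<\sigma$.

*Proof of 1.* Put $\sigma=\sigma^*+g\le3\Delta$, and set

$$
\ell=x_0=\tfrac14,\qquad M=\lceil6\Delta/\sigma'\rceil,\qquad\kappa=\frac g{8M},\qquad\varepsilon=c\kappa .
$$

The numerical hypotheses of Lemma 3 hold with $C_1=\max\{3\Delta/p_{\min},\,16M\Delta,\,8M/c^2\}$.

Let $j$ be a DG of smallest rating, and realize the profiles $w^m=\sigma(1-2m/M)\mathbf 1_{\{j\}}$ at the loadings $x_0+m\varepsilon<1$. Up to a constant, each step raises all DGs except $j$ by $2\sigma/M\le\sigma'$. Containment of $u_j^0$ and $u_j^M$, together with (8), gives

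$$
\begin{aligned}
p^\top u^0&\le V_{\max}-(1-p_{\min})\sigma+D\eta/\ell,\\
p^\top u^M&\ge V_{\min}+(1-p_{\min})\sigma-D\eta/\ell .
\end{aligned}
$$

Since $p_{\min}\le1/2$ and $2D\eta/\ell\le\kappa/2$,

$$
p^\top(u^M-u^0)\ge2(1-p_{\min})g-2D\eta/\ell\ge g/2=4M\kappa .
$$

Lemma 3 applies.

*Proof of 2.* Part 1 gives $\sigma\le\sigma^*$. Fix $\ell$, and take rest pairs $(u,xr)$ and $(u',x'r)$ with spreads below $\sigma$ and $\ell\le x<x'<1$. We claim that

$$
p^\top u'-4x'/c\ \le\ p^\top u-4x/c.\tag{13}
$$

Up to a constant vector, $u'-u$ has positive entries $a_i$. Starting from $u$, raise the entries one at a time by $a_i/M'$, for $M'$ rounds. For large $M'$, every step is at most $\sigma'$. Every intermediate profile also has spread at most $\sigma$, because $\operatorname{osc}$ is convex and continuous.

Put $M=nM'$ and $\varepsilon=(x'-x)/M$, and realize the intermediate profiles exactly at the loadings $x+m\varepsilon$. If (13) fails, then $\kappa=p^\top(u'-u)/(4M)$ satisfies $\varepsilon<c\kappa$. Lemma 3 then gives ambiguity for all large $N$, a contradiction.

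For each $x\ge\ell$, consider the smallest interval containing the values $p^\top u-4x/c$ of the rest pairs in question. By (13), these intervals have disjoint interiors. Hence only countably many contain more than one point. Letting $\ell\to0$ along a sequence completes the proof. ∎

**Remark 2** *(Interpretation).* Part 2 shows that the rating weights chosen by Cucuzzella et al. (2019) are necessary in this setting, although the set-point may depend on the loading. Part 1 and Proposition 1 show that (2) can lose uniqueness even with identical DGs and uniform tuning, since $\sigma^*<2\Delta$ for $n\ge3$. The constructed network has weak lines and its two steady states may be close. Their stability is not asserted, but their existence excludes a globally attractive steady state.

### 3.5 A Controller that Attains the Limit

Theorem 2 suggests driving the outer loop by the rating-weighted voltage error. Let $\operatorname{sat}$ be the projection onto $[-\Delta,\Delta]$, and consider

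$$
\begin{aligned}
u_i&=V^*+\operatorname{sat}(v_i),\\
\tau_i\dot v_i&=-\alpha\big(v_i-\operatorname{sat}(v_i)\big)+K_i(\lambda_i-I_i/r_i),\\
\tau_p\dot\lambda&=\Lambda^{-1}(V^*\mathbf 1-u)-\mathcal L\zeta-k\mathcal L\lambda,\\
\tau_d\dot\zeta&=\mathcal L\lambda .
\end{aligned}\tag{14}
$$

This controller exchanges the same variables as (2), enforces containment at all times, and does not need to detect a split.

**Theorem 3** *(Global Convergence with Optimal Reach).* Under Assumption 1, for all positive gains and time constants, system (1), (14) has exactly one steady state, and $(u,I,I^{\mathcal E},V)$ converges to it from every initial condition. At this steady state, the DGs of an island that are not at a voltage limit share exactly. Every island of at least two DGs has reach $\sigma^*$ at tolerance zero.

*Proof.* Minimize $\frac12u^\top Yu+d^\top u$ over the voltage box, subject to $\sum_{i\in\mathcal C}r_i(u_i-V^*)=0$ for each island. The feasible polytope is nonempty, and no two of its points differ by a nonzero multiple of $\mathbf 1$. By (3), the minimizer is unique.

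The optimality conditions are $I_i=r_i\lambda_{\mathcal C}-\chi_i$, with $\chi_i$ in the normal cone of $[V_{\min},V_{\max}]$ at $u_i$. Together with feasibility, they are exactly the equilibrium conditions of (14), through

$$
v_i=u_i-V^*+\frac{K_i\chi_i}{\alpha r_i},\qquad\mathcal L\zeta=\Lambda^{-1}(V^*\mathbf 1-u).
$$

This proves existence, uniqueness and the sharing statement.

For the reach, let $\operatorname{osc}w\le\sigma^*$ and put $u=w+(V^*-p^\top w)\mathbf 1$. Then $|u_i-V^*|\le(1-p_i)\operatorname{osc}w\le\Delta$. This point is feasible and has $I=xr$, so it is the minimizer.

For convergence, fix an equilibrium and define

$$
\begin{aligned}
W={}&\tfrac12\big(\tilde I^\top L^{\mathcal G}\tilde I+\tilde I^{\mathcal E\top}L^{\mathcal E}\tilde I^{\mathcal E}+\tilde V^\top C\tilde V+\tilde\lambda^\top\tau_p\tilde\lambda+\tilde\zeta^\top\tau_d\tilde\zeta\big)\\
&+\sum_i\frac{r_i\tau_i}{K_i}\int_{\bar v_i}^{v_i}\big(\operatorname{sat}(s)-\operatorname{sat}(\bar v_i)\big)\,ds .
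\end{aligned}
$$

The integrals are nonnegative. The cross terms cancel upon differentiation, leaving

$$
\dot W=-\tilde I^\top R\tilde I-\tilde I^{\mathcal E\top}R^{\mathcal E}\tilde I^{\mathcal E}-\tilde V^\top G\tilde V-k\tilde\lambda^\top\mathcal L\tilde\lambda-\sum_i\frac{\alpha r_i}{K_i}\tilde u_i(\tilde v_i-\tilde u_i).
$$

Since $\operatorname{sat}$ is nondecreasing and 1-Lipschitz, $\dot W\le0$. All states other than $v$ are therefore bounded. So is $v$, because $\tau_i\dot v_i+\alpha v_i$ is bounded.

By LaSalle's principle, each solution approaches a compact invariant set on which $\tilde I$, $\tilde I^{\mathcal E}$ and $G\tilde V$ vanish. On this set, (1) gives $\tilde V=a\mathbf 1$ and $\tilde u=a\mathbf 1$, with $a$ constant along each solution. Then $\frac d{dt}\mathbf 1^\top\tau_p\tilde\lambda=-a\sum_ir_i$, and boundedness forces $a=0$. ∎

### 3.6 Practical Guidelines

The results leave two ways to guarantee uniqueness without knowing the electrical parameters.

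**Restrict the architecture.** Controller (2) keeps a unique steady state if no credible failure produces crossing islands. This holds for every failure pattern when the power network is radial, each bus has one DG, and communication follows the lines. The islands are then disjoint subtrees, and at most one straddles any line. In a ring or any other 2-connected network, any two islands that each occupy at least two buses cross.

**Restrict the spread.** Controller (14) converges under every split. With connected communication, it shares constant-current loads exactly whenever the required spread is at most $\sigma^*$. A spread of half the band is always sufficient.

## 4. Case Studies

### 4.1 Case Study 1: Bistability after One Link Failure

Consider two buses joined by a $0.6\,\Omega$ line, each with a 10 A constant-current load. The first group has one 12 A DG at bus 1 and two 4 A DGs at bus 2. The second group is its mirror image. Each group communicates internally, and a single link joins the groups. All DGs use (2) with

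$$
V^*=48,\quad\Delta=2.4,\quad R_ir_i=0.3,\quad K_i=48,\quad B_i=0.1,\quad\alpha=50.4,\quad b=5,\quad v_{\rm pos}=4.62 .
$$

The permanent leakage is small, which favors accurate sharing, and is below the level required by the certificate of Skaga et al. (2025).

Before the failure, Theorem 1 gives the unique steady state $u_i=48$ V, with every DG at half load. The matrix (5) is then symmetric positive definite, so this state is stable in the regime of Lemma 2.

After the joining link fails, the two islands cross. Look for bus voltages $47.85\pm e$ and island values $\lambda_{\mathcal C}=\frac12\pm\mu$, with $z=\pm(2s,-s,-s)$. Writing $\psi=\varphi_i-V^*$, equations (4) become

$$
0.6\mu=\psi(2s)-\psi(s)+0.3s,\qquad2e=\psi(2s)+\psi(s)+0.9s .
$$

On this family $F=(-\Phi,\Phi)$, where

$$
\Phi=4\mu-32s-\frac{2e}{0.6}=5\psi(2s)-\frac{25}3\psi(s)-31.5s .
$$

For $|v|\le2.3$ we have $\rho+v\rho'<10^{-6}$, so $\rho$ affects none of the digits or signs below. With $t=200s$,

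$$
\Phi\approx12\tanh2t-20\tanh t-0.1575\,t .
$$

This function increases at $t=0$. It decreases on $[0.46,0.47]$, from about $0.037$ to about $-0.015$. It is odd, so it has simple zeros at $t\approx\pm0.467$.

| Steady state | Loading of island 1 | Loading of island 2 | Range of $u_i$ (V) |
|---|---|---|---|
| $t=0$ | 50% | 50% | 48.00 |
| $t\approx0.467$ | 168% to 169% | −69% to −68% | 46.24 to 49.76 |
| $t\approx-0.467$ | −69% to −68% | 168% to 169% | 46.24 to 49.76 |

By symmetry, $F'$ has the eigenvectors $(1,1)$ and $(1,-1)$ at these points. The first eigenvalue is positive by (5). The second is $-d\Phi/de$, and $e$ increases with $s$. In the regime of Lemma 2, the balanced state is therefore unstable and the other two are stable. In either stable state one island is overloaded and the other absorbs current, although all converter voltages are inside the band and each island shares to within one percent of rating.

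### 4.2 Case Study 2: The Cost of Uniqueness

Under (14), the balanced state of Case Study 1 satisfies the optimality conditions both before and after the failure. By Theorem 3, it is globally attractive in both situations.

The cost appears in the reach. For the ratings $(12,4,8,8)$ A and the 4.8 V band used by Skaga et al. (2025), we have $p_{\min}=1/8$ and $\sigma^*\approx2.74$ V. Controller (2) accommodates any spread below 4.8 V at arbitrarily small steady-state error, given enough gain. No controller meeting the hypotheses of part 2 of Theorem 2 guarantees exact sharing beyond $\sigma^*$.

## 5. Conclusion and Future Work

A communication split can make the nested controller bistable, for suitable parameters, exactly when two islands cross. For arbitrary admissible controllers, exact sharing and uniqueness beside arbitrarily large islands limit the usable spread to $\Delta/(1-p_{\min})$. A modified nested controller attains this limit with global convergence.

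The analysis assumes ZI loads, delay-free communication and no current limits. The optimal trade-off for a fixed sharing tolerance, or for islands of bounded size, remains open, as does an exponential rate in Theorem 3.
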